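# Fractional Memory from Two Kelvin–Voigt Phases in Antiplane Shear

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one dimension, two Kelvin–Voigt phases homogenize to a constitutive law with at most one internal variable. We study the laws that two phases produce in antiplane shear of a periodic planar microstructure. We prove that every orthotropic law allowed by the classical analyticity and duality constraints is reproduced, to any relative $L^2$ accuracy in the stress, by a microstructure whose interface has finite length. The accuracy is uniform over strain histories, time horizons and phase moduli, including zero moduli. We then prove that an isotropic law whose spectral measure has a positive, locally Hölder density is attained exactly by a measurable periodic microstructure if and only if it satisfies Keller's identity. In particular, a purely elastic phase and a purely viscous phase can be arranged to give exactly a fractional derivative of any order $\alpha\in(0,1)$. On that material, every recurrent neural operator with finitely many internal variables has relative error at least $\sin\pi\alpha$ in the worst case over strains and horizons.

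## 1. Introduction

A composite can remember its past deformation even when its constituents cannot. Averaging over a unit cell hides the strain fluctuations inside it, and their relaxation reappears as a memory term in the macroscale law. The form of this term decides whether a few internal variables suffice, or whether a model with infinitely many time scales, such as a fractional derivative, is needed.

Bhattacharya, Cao, Stepaniants, Stuart and Trautner [1] propose a recurrent neural operator (RNO) that learns such laws jointly in the strain history and the microstructure. They prove universal approximation for one-dimensional Kelvin–Voigt materials of bounded variation. Their proof rests on the fact that finitely many phases give finitely many internal variables. They close by asking which microstructures in higher dimensions make memory and fractional derivatives necessary. They refer here to [19], where the suspected cause is fractal geometry.

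We address this question for antiplane shear. Two phases and an interface of finite length already produce, to arbitrary relative accuracy on all time scales, every orthotropic law that the classical constraints allow. Without the restriction on the interface, fractional laws of every order in $(0,1)$ occur exactly.

Subsection 1.1 lists the results, Subsection 1.2 relates them to earlier work, and Subsection 1.3 fixes notation.

### 1.1. Contributions and Paper Overview

All results concern the antiplane cell problem for two isotropic phases.

**(C1)** Every orthotropic law that obeys the classical analyticity and duality constraints is matched, within any relative $L^2$ stress error $\delta>0$, by a microstructure with an interface of finite length. One microstructure serves for all strains, horizons and phase moduli (Theorem 3.5).

**(C2)** An isotropic law whose spectral measure has a positive, locally Hölder density is the exact law of a measurable periodic microstructure if and only if it satisfies Keller's identity (Theorem 4.4). This includes $\bar\sigma=E^{1-\alpha}\nu^\alpha\partial_t^\alpha\bar\epsilon$ for every $\alpha\in(0,1)$, with one elastic phase and one viscous phase.

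**(C3)** On this fractional material, no RNO has worst-case relative error below $\sin\pi\alpha$ when all horizons are allowed. The bound holds with arbitrarily small loss on microstructures of bounded variation (Theorem 5.2).

Section 2 describes the cell problem and the admissible laws. Sections 3, 4 and 5 establish (C1), (C2) and (C3), respectively. Two estimates are proved in the appendices.

### 1.2. Literature Review

**Memory from Homogenization.** Memory in homogenized Kelvin–Voigt materials is classical [10], and the one-dimensional kernels are analyzed in [2, 7]. The recent paper [24] characterizes the strain directions in which memory appears. Our question is which memory can appear.

**Realizable Effective Functions.** After a Laplace transform, our cell problem is that of two-phase conductivity. Its effective tensor is constrained by analyticity [4, 12] and by duality [14]. The closest earlier result is Milton's theorem [15] that in two dimensions hierarchical laminates generate all functions that meet these constraints.

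Hierarchical laminates are limits of microstructures with infinitely separated scales. For actual periodic microstructures, that theorem yields approximation on compact sets of contrasts. This suffices for time-domain approximation when all moduli are positive and fixed. With an elastic phase and a viscous phase, however, the contrast is the frequency itself. Approximation on compact sets then cannot distinguish a fractional law from a finite Prony series.

Contribution (C1) is uniform over all contrasts, and (C2) is exact. The formula $a^{1-\alpha}b^\alpha$ is known as Lichtenecker's mixing rule (see [16]), and the checkerboard attains it for $\alpha=1/2$ [9]. We know of no earlier periodic two-phase microstructure that attains it for another $\alpha\in(0,1)$.

**Fractional Models.** Lumped spring–dashpot ladders with fractional response are well known [20], and networks of fractional elements are studied in [11]. Such models assume ideal connections. In a continuum, the connections must themselves be made of the two phases. The simulations of [19] indicate that fractal percolation patterns do not require a fractional model. The number of linear states needed for algebraic memory at a given tolerance is studied in [22].

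**Methods.** Section 3 uses Stieltjes continued fractions [23], comparison of strings in the manner of [13], and the idea of network approximation at high contrast [5]. The iteration in Section 4 is modeled on the in-approximations of convex integration [17]. Section 5 uses the Borsuk–Ulam theorem as in the theory of nonlinear widths [8].

### 1.3. Notation

**Sets.** The unit torus is $\mathbb T^2$, and $\mathbb C_*=\mathbb C\setminus(-\infty,0]$. A *microstructure* is a measurable function $\chi:\mathbb T^2\to\{0,1\}$. Phase 1 is $\{\chi=0\}$ and phase 2 is $\{\chi=1\}$.

**Functions.** For $z>0$ we put $\omega(z)=\min(1,z)$. A hat denotes the Laplace transform, and $\partial_t^\alpha$ is the causal operator with symbol $s^\alpha$. Strain histories $\bar\epsilon$ belong to $C^1([0,\infty);\mathbb R^2)$ and vanish at $t=0$. The constant $C$ may change from line to line.

## 2. Two-Phase Kelvin–Voigt Viscoelasticity

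Subsection 2.1 reduces the homogenized law to a matrix function of one variable. Subsection 2.2 recalls the constraints on that function.

### 2.1. Homogenization and Cell Problem

Consider a composite that is invariant along one axis and is displaced along that axis. The cell problem, started from rest, is

$$
\sigma=(E(y)+\nu(y)\partial_t)(\bar\epsilon+\nabla\phi),\qquad \nabla\cdot\sigma=0\ \text{ on }\mathbb T^2,\qquad \bar\sigma_\chi=\int_{\mathbb T^2}\sigma\,dy .
$$

Phase $i$ has moduli $E_i,\nu_i\ge0$, not both zero. Put $q_i(s)=E_i+\nu_i s$. We understand the cell problem through its Laplace transform, which for $\operatorname{Re}s>0$ gives

$$
\hat{\bar\sigma}_\chi(s)=q_1(s)\,A_\chi\!\left(\frac{q_2(s)}{q_1(s)}\right)\hat{\bar\epsilon}(s).\tag{2.1}
$$

Here $A_\chi$ is the holomorphic extension to $\mathbb C_*$ of the symmetric matrix defined for $z>0$ by

$$
p\cdot A_\chi(z)p=\min_{\phi\in H^1(\mathbb T^2)}\int(1-\chi+z\chi)\,|p+\nabla\phi|^2 .
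$$

The numbers $q_1(s)$ and $q_2(s)$ lie in a common quadrant of the open right half-plane. Hence $\operatorname{Re}(q_2/q_1)>0$.

### 2.2. Admissible Laws

Let $\mathcal F$ be the set of holomorphic functions on $\mathbb C_*$ that are positive on $(0,\infty)$, have nonnegative imaginary part in the upper half-plane, and equal $1$ at $z=1$. We call them *laws*. They are the normalized complete Bernstein functions. By [21, Chapter 6], each of the following formulae parametrizes $\mathcal F$:

$$
f(z)=\int_{[0,1]}H_t(z)\,d\mu(t),\qquad H_t(z)=\frac{z}{(1-t)z+t},\tag{2.2}
$$

$$
\log f(z)=\int_0^\infty\Big(\frac1{1+t}-\frac1{z+t}\Big)\beta(t)\,dt .\tag{2.3}
$$

The *spectral measure* $\mu$ is an arbitrary probability measure. The *angle* $\beta=\beta_f$ is an arbitrary measurable function with values in $[0,1]$, and $\pi\beta(t)=\arg f(-t+i0)$ almost everywhere.

The set $\mathcal F$ is compact under locally uniform convergence, and its members have no zeros. Put $\theta(f)=f'(1)=\int t\,d\mu$. Jensen's inequality and concavity of $f$ give

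$$
H_{\theta(f)}(z)\le f(z)\le 1-\theta(f)+\theta(f)z,\qquad z>0.\tag{2.4}
$$

In particular $f\ge\omega$.

The *dual* law is $f^\dagger(z)=1/f(1/z)$, whose angle is $\beta(1/t)$. Let $\mathcal I$ be the set of laws that satisfy *Keller's identity* $f=f^\dagger$. It is closed under composition. It contains $z^\alpha$ for $0\le\alpha\le1$, whose angle is the constant $\alpha$. It also contains

$$
M_m(z)=\frac{mz+1}{z+m},\qquad m>1,
$$

whose angle is the indicator of $[1/m,m]$.

We use two classical facts [4, 12, 14, 16].

- For each unit vector $p$, the function $p\cdot A_\chi p$ is a law.
- If a positive scalar coefficient on $\mathbb T^2$, bounded above and below, has effective matrix $A$, then its reciprocal has effective matrix $A/\det A$.

Thus a diagonal $A_\chi$ must equal $\operatorname{diag}(f,f^\dagger)$ with $f\in\mathcal F$. An isotropic $A_\chi$ must equal $f\,\mathrm{Id}$ with $f\in\mathcal I$.

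For $f\in\mathcal F$, define $\bar\sigma_f$ by (2.1) with $\operatorname{diag}(f,f^\dagger)$ in place of $A_\chi$. The symbol is $O(1+|s|)$, so $\bar\sigma_f$ is locally square integrable. For $q_1=E$, $q_2=\nu s$ and $f=z^\alpha$, we get $\bar\sigma_f=E^{1-\alpha}\nu^\alpha\partial_t^\alpha\bar\epsilon$.

**Lemma 2.1.** *For every $\delta>0$ there is $\eta>0$ with the following property. If $f,g\in\mathcal F$ and $|g/f-1|\le\eta$ on $(0,\infty)$, then $|g/f-1|\le\delta$ on $\{\operatorname{Re}z>0\}$.*

*Proof.* Otherwise there are $f_n,g_n,z_n$ that violate the claim with $\eta=1/n$. Along a subsequence, the laws $f_n(|z_n|\,\cdot)/f_n(|z_n|)$ and $g_n(|z_n|\,\cdot)/g_n(|z_n|)$ converge, and $z_n/|z_n|$ converges in $\mathbb C_*$. The two limits agree on $(0,\infty)$, hence everywhere. So $g_n(z_n)/f_n(z_n)\to1$, a contradiction. ∎

## 3. Approximation on All Time Scales

Formula (2.2) writes a law as a parallel connection of Maxwell elements $H_t$. Finitely many of these are easy to build, as Subsection 3.1 shows. The difficulty lies in the parts of $\mu$ near $0$ and $1$, which carry infinitely many time scales. In Subsection 3.2 we convert such a part into a ladder and shrink the ladder geometrically toward a point. Subsection 3.3 assembles the pieces.

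### 3.1. Tiles

For $z\ge0$, let $v_z(x)$ be the piecewise linear function with values $0,\ 1/(1+z),\ 1$ at $x=0,\ 1/2,\ 1$.

**Definition 3.1 (Tile).** A *tile* is a rectangle $(0,1)\times(0,h)$, with $h$ a positive integer, divided between the two phases by an interface of finite length. For $z>0$, let $C^-(z)$ be the infimum of

$$
\int(1-\chi+z\chi)|\nabla u|^2\,dx\,dy
$$

over $u\in H^1$ with $u=0$ on $\{x=0\}$ and $u=1$ on $\{x=1\}$. Let $C^+(z)$ be the infimum under the further condition that $u=v_z$ on both horizontal sides.

We need three operations on tiles.

*Stacking.* If tiles are placed on top of each other, restricting and gluing test functions shows that the stack satisfies

$$
\sum_iC_i^-\le C^-\le\sum_iC_i^+ .\tag{3.1}
$$

*Reflecting.* Reflect a tile repeatedly in its sides, and rescale the resulting $2h$-periodic pattern to $\mathbb T^2$. By symmetry, $A_\chi$ is diagonal. The corrector for $p=e_1$ is odd across the vertical mirror lines and even across the horizontal ones. Hence $(A_\chi)_{11}=C^-/h$.

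*Exchanging.* Swap the phases and reflect $x\mapsto1-x$. Since $1-v_{1/z}(1-x)=v_z(x)$, this replaces $C^\pm(z)$ by $zC^\pm(1/z)$. The same operation on functions fixes $\omega$ and takes $H_t$ to $H_{1-t}$.

**Lemma 3.2.** *For every $t\in[0,1]$ there are tiles of height $h\to\infty$ for which $C^\pm/(hH_t)\to1$ uniformly on $(0,\infty)$.*

*Proof.* For $t\in\{0,1\}$ use a single phase. Then $C^-=hH_t$. Interpolating between $v_z(x)$ and $x$ in two collars of unit height gives $C^+\le(h+C)H_t$.

For $0<t<1$, let phase 2 be $\{x<b(y)\}$. Here $b=t$ on $[1,h-1]$, $b(0)=b(h)=1/2$, and $b$ is linear in the collars. Minimizing on each horizontal line gives $C^-\ge(h-2)H_t$.

For the upper bound, take $u=H_b\,x/z$ in phase 2 and $u=1-H_b(1-x)$ in phase 1. This function is admissible for $C^+$. For $b$ between $t$ and $1/2$, both $H_b$ and $|\partial_bH_b|$ are at most $C\omega$, with $C$ depending only on $t$. The collars therefore carry energy at most $C(\omega^2/z+\omega^2)\le C\omega$. Thus $C^+\le(h+C)H_t$. ∎

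### 3.2. Approximation by Ladders

A *ladder* is a pair of positive sequences $(r_j,c_j)_{j\ge1}$. Its *admittance* is

$$
Y(z)=\inf_{(U_j):\,U_0=1}\ \sum_{j\ge1}\Big(\frac{(U_{j-1}-U_j)^2}{r_j}+z\,c_jU_j^2\Big).\tag{3.2}
$$

A ladder whose entries are all large can be built in a tile. The construction and proof are in Appendix A.

**Proposition 3.3.** *There is an absolute constant $C_0$ with the following property. If $K\ge3$ and $r_j,c_j\ge K$ for all $j$, then some tile satisfies*

$$
|C^\pm-Y|\le C_0K^{-1/4}\,Y+C_0\,\omega\qquad\text{on }(0,\infty).
$$

*Away from one point, its interface is locally a finite union of analytic arcs.*

The next lemma supplies ladders with large entries.

**Lemma 3.4.** *Let $K\ge3$. Let $\varrho$ be a positive measure on $(0,K^{-4}]$ with mass $K^{-2}$ and $\int u^{-1}d\varrho=\infty$. Then there is a ladder with all entries at least $K$ whose admittance is, for every $z>0$, within a factor $1+1/K$ of*

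$$
Y(z)=\int\frac{z}{z+u}\,d\varrho(u).
$$

*Proof.* The support of $\varrho$ is bounded and infinite. By Stieltjes's theorem [23], $Y$ has a continued fraction with positive coefficients that converges for $z>0$:

$$
Y(z)=\cfrac1{r_1+\cfrac1{c_1z+\cfrac1{r_2+\cdots}}} .
$$

Expanding at $z=\infty$ gives $r_1=K^2$ and $c_1=(\int d\varrho)^2/\int u\,d\varrho\ge K^2$.

The convergents alternate between the minima of the truncated sum (3.2) with a free last value and with a zero last value. These bound the infimum in (3.2) from below and from above. So $Y$ is the admittance of $(r_j,c_j)$.

Taking $U\equiv1$ gives $Y(z)\le z\sum c_j$. As $Y(z)/z\to\infty$ for $z\to0$, we get $\sum c_j=\infty$. Every sequence of finite energy then has $\liminf|U_j|=0$, so $Y\ge1/\sum r_j$. As $Y(0+)=0$, we also get $\sum r_j=\infty$.

It remains to regroup the ladder. Place a mass $c_j$ at $r_1+\dots+r_j$, and let $N(r)$ be the mass in $[0,r]$. Then $Y=Y_N$, where

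$$
Y_N(z)=\inf_{U(0)=1}\Big(\int_0^\infty U'^2\,dr+z\int U^2\,dN\Big).
$$

It suffices to use nonnegative nonincreasing $U$. For these, $\int U^2dN$ is monotone in the function $N$. Testing with $U(\kappa\,\cdot)$ therefore shows that

$$
N_2(r)\le\kappa N_1(\kappa r)\ \text{ for all }r\quad\Longrightarrow\quad Y_{N_2}\le\kappa Y_{N_1}.\tag{3.3}
$$

Put $\kappa=1+1/K$ and $R_1=r_1$, and define recursively

$$
m_j=N(\kappa R_j),\qquad R_{j+1}=\min\{r:N(r)\ge\kappa m_j\}.
$$

Let $\tilde N$ equal $0$ on $[0,R_1)$ and $m_j$ on $[R_j,R_{j+1})$. Then $\tilde N(r)\le N(\kappa r)$ and $N(r)\le\kappa\tilde N(r)$. By (3.3), $Y_{\tilde N}$ is within a factor $\kappa$ of $Y$.

Finally, $R_{j+1}\ge\kappa R_j$, $m_{j+1}\ge\kappa m_j$ and $R_1,m_1\ge K^2$. So all spacings and all jumps of $\tilde N$ are at least $K$. They form the required ladder. ∎

### 3.3. Approximation by Interfaces of Finite Length

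**Theorem 3.5 (Approximation on All Time Scales).** *Let $f\in\mathcal F$ and $\delta>0$. There is a microstructure $\chi$ with the following properties.*

1. *Its interface has finite length. Away from finitely many points, it is locally a finite union of analytic arcs.*
2. *$A_\chi=\operatorname{diag}(g,g^\dagger)$, where $|g/f-1|\le\delta$ and $|g^\dagger/f^\dagger-1|\le\delta$ on $\{\operatorname{Re}z>0\}$.*
3. *For all phase moduli, all strain histories and all $T>0$,*

$$
\|\bar\sigma_\chi-\bar\sigma_f\|_{L^2(0,T)}\le\delta\,\|\bar\sigma_f\|_{L^2(0,T)} .
$$

*Proof.* Fix $\eta>0$. Call a function $f_*$ on $(0,\infty)$ *tiled* if there are finitely many tiles and positive weights $\lambda_i$ such that, for both signs,

$$
\Big|\sum_i\lambda_iC_i^\pm-f_*\Big|\le\eta f\qquad\text{on }(0,\infty).
$$

The empty sum is allowed. For small $\tau$, write $f=f_{\rm lo}+f_{\rm hi}+f_{\rm mid}$. The first two terms are the parts of (2.2) from $(0,\tau]$ and $[1-\tau,1)$. We show that all three terms are tiled when $\tau$ is small enough.

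Suppose first that $\int_{(0,1/2]}t^{-1}d\mu<\infty$. Since $H_t\le\omega/t$ for $t\le1/2$, we have $f_{\rm lo}\le\eta\omega\le\eta f$ for small $\tau$. The empty sum then suffices.

Suppose instead that this integral diverges. The substitution $u=t/(1-t)$ gives

$$
f_{\rm lo}(z)=\int\frac z{z+u}\,d\varrho_\tau(u).
$$

The measure $\varrho_\tau$ lives on $(0,2\tau]$ and satisfies $\int u^{-1}d\varrho_\tau=\infty$. Its mass $w_\tau\le2\mu((0,\tau])$ tends to zero with $\tau$. If $2\tau\le K^{-4}$, then Lemma 3.4 applies to $\varrho_\tau/(K^2w_\tau)$. Proposition 3.3 gives a tile with

$$
|K^2w_\tau C^\pm-f_{\rm lo}|\le CK^{-1/4}f_{\rm lo}+C_0K^2w_\tau\,\omega .
$$

Choosing first $K$ large and then $\tau$ small makes the right side at most $\eta f$.

Thus $f_{\rm lo}$ is tiled for all small $\tau$. By exchanging phases, so is $f_{\rm hi}$. Fix such a $\tau$. On $[\tau,1-\tau]$, the ratio $H_t/H_{t'}$ tends to $1$ uniformly in $z$ as $|t-t'|\to0$. So $f_{\rm mid}$, including any atoms at $0$ and $1$, is within $\eta f/2$ of a finite positive combination of the $H_t$. It is tiled by Lemma 3.2.

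Collect all the tiles and perturb the weights to rationals $n_i/n$. Stack $n_i$ copies of tile $i$. By (3.1), the stack satisfies $|C^-/n-f|\le4\eta f$. At $z=1$ this says that its height $h$ satisfies $|h/n-1|\le4\eta$.

Reflecting the stack gives a microstructure with property 1 and with $A_\chi=\operatorname{diag}(g,g^\dagger)$, where $g=C^-/h$. On $(0,\infty)$ we have $g/f=1+O(\eta)$, and hence $g^\dagger/f^\dagger=1+O(\eta)$. For small $\eta$, Lemma 2.1 gives property 2.

By (2.1), $\bar\sigma_\chi-\bar\sigma_f$ is obtained from $\bar\sigma_f$ by a Laplace multiplier that is holomorphic and of norm at most $\delta$ on the right half-plane. Such a multiplier is causal and has norm at most $\delta$ on $L^2(0,\infty)$. This gives property 3. ∎

*Remark 3.6.* Singular points cannot be avoided; compare [6]. Suppose that phase 1 is a Lipschitz open set $\Omega$. Then the minimum of $\int_\Omega|e_1+\nabla\phi|^2$ is attained, and the minimizer extends to $H^1(\mathbb T^2)$. If the minimum is positive, $(A_\chi)_{11}$ is bounded below. If it is zero, $(A_\chi)_{11}\le Cz$. Neither case is comparable to $z^\alpha$ as $z\to0$. ♦

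*Remark 3.7.* With $f=z^\alpha$, the theorem gives fractional behavior of every order from a rectifiable interface. Conversely, the classical assemblage of coated discs [16] has structure on arbitrarily small scales, yet its law is the rational function $M_m$. ♦

## 4. Exact Realization

We now remove the error $\delta$. We work with composites of finitely many fictitious constituents, each described by a law, whose effective law is exactly $f$. At each step we replace every constituent by a fine mixture made mostly of nearly pure ones. Because the mixture has a finite scale, this causes an error. We cancel the error by multiplying all constituents by one common function of $z$.

The corrected constituents must still be laws, so the error has to be small up to the negative real axis. We ensure this by keeping all contrasts in a compact set on which the cell problem is coercive.

### 4.1. Multiphase Composites

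A *symmetric partition* $P=(P_1,\dots,P_k)$ is a partition of $\mathbb T^2$ into sets with null boundary, each invariant under rotation by a right angle. Assign a positive modulus $a_i$ to $P_i$. The effective matrix is then a scalar $S_P(a)$, and duality gives

$$
S_P(1/a_1,\dots,1/a_k)=1/S_P(a).\tag{4.1}
$$

Let $\mathcal D_k\subset\mathbb C^k$ be the connected open set of vectors whose entries lie in a common open half-plane bounded by a line through $0$. By the Lax–Milgram theorem, $S_P$ extends holomorphically to $\mathcal D_k$ and is homogeneous of degree one. If $\operatorname{Re}(e^{-i\vartheta}a_j)\ge b>0$ for all $j$, then

$$
b\le|S_P(a)|\le\max_j|a_j|^2/b.\tag{4.2}
$$

**Lemma 4.1.** *Let $P$ be a symmetric partition, let $F_1,\dots,F_k\in\mathcal I$, and let $0<\delta<1$. There are symmetric partitions $P^n$, which split each $P_i$ into $P^n_{i0},P^n_{i1},P^n_{i2}$, with the following properties.*

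1. *The fractions of $P_i$ occupied by these three sets tend to $(1-\delta)(1-\theta(F_i))$, $(1-\delta)\theta(F_i)$ and $\delta$.*
2. *$S_{P^n}$ converges locally uniformly on $\mathcal D_{3k}$ to a function $S_\infty$ without zeros. For positive arguments,*

$$
S_\infty((a_{ij}))=S_P(b_1,\dots,b_k),\qquad b_i=\big(a_{i0}F_i(a_{i1}/a_{i0})\big)^{1-\delta}a_{i2}^\delta .
$$

*Proof.* We first split one set $P_i$ in two according to one law $F\in\mathcal I$. Theorem 3.5 gives patterns $\chi_n$ with $A_{\chi_n}/F\to\mathrm{Id}$ uniformly on the right half-plane. Their volume fractions are the derivatives of $(A_{\chi_n})_{11}$ at $z=1$, so they tend to $\theta(F)$.

Split $P_i\cap(0,\frac12)^2$ according to $\chi_n(Ny)$, and extend the splitting by rotation. Give the two parts positive moduli $a_0$ and $a_1$. We use periodic homogenization, together with the locality of H-convergence and its independence of boundary conditions [3, Chapter 1]. As $N\to\infty$, the effective value tends to that of the medium in which $P_i$ carries $a_0A_{\chi_n}(a_1/a_0)$, rotated in each quarter of the torus. As $n\to\infty$, this matrix tends to $a_0F(a_1/a_0)\,\mathrm{Id}$.

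By monotonicity and homogeneity, every $\log S_P$ is $1$-Lipschitz in the logarithms of the moduli, for the maximum norm. A diagonal choice $N=N(n)$ therefore gives convergence for all positive moduli, along with convergence of the volume fractions.

Apply this splitting twice to each $P_i$: first with the law $z^\delta$, and then with $F_i$ on the part of fraction $1-\delta$. Diagonal choices give property 1, and the limit in property 2 for positive arguments.

The positive vectors form a set of uniqueness in $\mathcal D_{3k}$. By (4.2) and Vitali's theorem, the convergence is locally uniform on $\mathcal D_{3k}$ and the limit has no zeros. ∎

### 4.2. Splitting a Law

Let $\mathcal U$ be the set of $f\in\mathcal I$ whose angle is locally Hölder continuous and takes values in the open interval $(0,1)$. Write $f\sim g$ if $\beta_f=\beta_g$ outside a compact subset of $(0,\infty)$.

**Lemma 4.2.** *Let $f\in\mathcal U$ and $0<\delta<1$. There are $F\in\mathcal I$ and $f_0,f_1,f_2\in\mathcal U$, with each $f_j\sim f$, such that*

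$$
f=\big(f_0\,F(f_1/f_0)\big)^{1-\delta}f_2^\delta,\qquad \theta(f_0)<\delta,\qquad\theta(f_1)>1-\delta .\tag{4.3}
$$

*Proof.* Write $\beta=\beta_f$. Choose $m$ with $\theta(M_m)=(m-1)/(m+1)>1-\delta$, and put $J=[1/m,m]$. Let $f_J$ be the law with angle $\beta\mathbf 1_J$. It is holomorphic on the Riemann sphere outside $-J$ and positive at the real points of that domain. The map $M_m$ takes this domain onto $\mathbb C_*$ and preserves the upper half-plane. Hence

$$
F=f_J\circ M_m^{-1}\in\mathcal I .
$$

Its angle satisfies $\beta_F(|M_m(-t)|)=\beta(t)$ for $t\in J$. So $\beta_F$ is continuous on $[0,\infty]$.

For $\zeta=|\zeta|e^{ia}$ with $0<a<\pi$, formula (2.3) gives

$$
\arg F(\zeta)-a\,\beta_F(|\zeta|)=\int_0^\infty\big(\beta_F(|\zeta|v)-\beta_F(|\zeta|)\big)\frac{\sin a}{|e^{ia}+v|^2}\,dv .\tag{4.4}
$$

The kernels have mass $a$, are uniformly tight in $(0,\infty)$, and concentrate at $v=1$ as $a\to\pi$. Hence (4.4) tends to zero uniformly as $a\to\pi$, and also uniformly as $|\zeta|\to0$ or $\infty$. In other words, it tends to zero as $\zeta$ approaches $[-\infty,0]$ on the sphere.

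Define

$$
B_n(\zeta)=M_n(\zeta^{1-1/n}),\qquad D=B_n\circ M_m\in\mathcal I .
$$

On the closed upper half-plane, $D$ is Hölder continuous with values in a compact subset of $\mathbb C_*$. It is positive at real points outside $-J$. Therefore $\beta_D$ and $\beta_{F\circ D}$ are Hölder continuous and supported in $J$. Since $\arg M_n(\zeta)\le\arg\zeta$, we also have $\beta_D\le1-1/n$.

As $n\to\infty$, $B_n$ tends to the identity uniformly on the closed upper half-plane, in the spherical metric. Applying (4.4) at $\zeta=D(-t+i0)$ for $t\in J$ gives

$$
\|\beta_{F\circ D}-\beta\,\beta_D\|_\infty\to0 .\tag{4.5}
$$

Let $f_0,f_1,f_2$ have the angles

$$
\beta_0=(1-\beta_D)\beta,\qquad\beta_1=\beta_0+\beta_D,\qquad\beta_2=\beta+\frac{1-\delta}{\delta}\,(\beta\beta_D-\beta_{F\circ D}).
$$

These are locally Hölder, invariant under $t\mapsto1/t$, and equal to $\beta$ outside $J$. The first two take values in $(0,1)$, because $\beta_D<1$ and $1-\beta_1=(1-\beta_D)(1-\beta)$. The third does so for large $n$ by (4.5), because $\beta$ stays away from $0$ and $1$ on $J$.

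We have $f_1/f_0=D$ and $(1-\delta)(\beta_0+\beta_{F\circ D})+\delta\beta_2=\beta$. This proves the identity in (4.3). Finally, $\theta(f_1)-\theta(f_0)=\theta(D)>1-\delta$ for large $n$, which gives both inequalities. ∎

### 4.3. Passage to Two Phases

Fix $f\in\mathcal U$. A *scaffold* consists of a symmetric partition $P$ and laws $f_i\in\mathcal U$, with $f_i\sim f$, such that

$$
S_P(f_1(z),\dots,f_k(z))=f(z)\qquad\text{for all }z>0 .
$$

Its *density* is the function $\Theta=\sum_i\theta(f_i)\mathbf 1_{P_i}$. Its *impurity* is the number $V=\int\Theta(1-\Theta)$.

We use the Plemelj–Privalov theorem [18]: the Cauchy integral of a compactly supported Hölder function on $\mathbb R$ is bounded, and is Hölder continuous on each closed half-plane.

**Proposition 4.3.** *For every scaffold and every $\delta\in(0,1)$, there is a scaffold whose density $\Theta'$ and impurity $V'$ satisfy*

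$$
V'\le2\delta,\qquad\|\Theta'-\Theta\|_{L^1}\le2V+\delta .
$$

*Proof.* Apply Lemma 4.2 to each $f_i$, obtaining $F_i$ and $f_{i0},f_{i1},f_{i2}$. Then apply Lemma 4.1. By (4.3),

$$
S_\infty\big((f_{ij}(z))\big)=f(z),\qquad z>0.\tag{4.6}
$$

*The contrasts stay in a compact set.* Choose a compact interval $J\subset(0,\infty)$ outside which all the angles $\beta_{ij}$ of the $f_{ij}$ equal $\beta_f$. Put $a(z)=(f_{ij}(z)/f(z))_{ij}$. By (2.3) and the Plemelj–Privalov theorem, each $\log a_{ij}$ is bounded and holomorphic on the sphere outside $-J$. It is real at the real points there, and Hölder continuous up to each side of $-J$. Moreover,

$$
|\operatorname{Im}\log a_{ij}-\operatorname{Im}\log a_{i'j'}|\le\pi\max_J|\beta_{ij}-\beta_{i'j'}|<\pi .
$$

So the range of $a$ lies in a compact subset of $\mathcal D_{3k}$.

*The error can be cancelled.* By Lemma 4.1, the function

$$
e_n(z)=\log\frac{S_{P^n}(a(z))}{S_\infty(a(z))}
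$$

is defined for large $n$ and tends to zero uniformly. It inherits the holomorphy, reality and Hölder continuity just described. Also $e_n(1)=0$, and (4.1) gives $e_n(1/z)=-e_n(z)$.

By Cauchy's formula, $e_n$ equals the right side of (2.3) with $\beta$ replaced by

$$
\gamma_n(t)=\pi^{-1}\operatorname{Im}e_n(-t+i0).
$$

The function $\gamma_n$ is Hölder continuous, supported in $J$, and invariant under $t\mapsto1/t$. It tends to zero uniformly. For large $n$, the functions $f_{ij}e^{-e_n}$ therefore have angles $\beta_{ij}-\gamma_n$ with values in $(0,1)$. They belong to $\mathcal U$ and satisfy $f_{ij}e^{-e_n}\sim f$. Homogeneity and (4.6) give

$$
S_{P^n}\big((f_{ij}e^{-e_n})\big)=f\qquad\text{on }(0,\infty).
$$

So these laws, together with $P^n$, form a scaffold.

*The new scaffold is nearly pure.* The correction changes each $\theta(f_{ij})$ by at most $\|\gamma_n\|_\infty$. By (4.3) and the limiting volume fractions, $V'\le\delta+\delta/4+o(1)$.

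Differentiating (4.3) at $z=1$ shows that the mean of $\Theta'$ over $P_i$ tends to $\theta(f_i)$. Since

$$
|\Theta'-\Theta|\le\Theta'(1-\Theta)+\Theta(1-\Theta'),
$$

we get $\|\Theta'-\Theta\|_{L^1}\le2V+o(1)$. It remains to take $n$ large. ∎

**Theorem 4.4 (Exact Realization).** *Let $f\in\mathcal F$, and suppose that on $(0,1)$ its spectral measure has a positive, locally Hölder continuous density. Atoms at $0$ and $1$ are allowed. There is a measurable microstructure with*

$$
A_\chi(z)=f(z)\,\mathrm{Id}\qquad\text{for all }z\in\mathbb C_*
$$

*if and only if $f(z)f(1/z)=1$.*

*Proof.* Necessity is the duality recalled in Subsection 2.2.

For sufficiency, apply the Plemelj–Privalov theorem locally to (2.2). It shows that $f(-t+i0)$ is locally Hölder continuous on $(0,\infty)$. Its imaginary part is positive because the density is positive. Hence $f\in\mathcal U$.

Start from the scaffold with the single set $\mathbb T^2$ and the law $f$. Apply Proposition 4.3 repeatedly, with $\delta=2^{-n}$ at step $n$. The densities $\Theta_n$ have summable increments in $L^1$, so they converge almost everywhere. The impurities tend to zero, so the limit $\chi$ takes only the values $0$ and $1$.

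Fix $z>0$, and let $b_n=\sum_if_i(z)\mathbf 1_{P_i}$ be the coefficient of scaffold $n$. By (2.4), $b_n$ lies between $\min(1,z)$ and $\max(1,z)$, and it converges almost everywhere to $b=1-\chi+z\chi$. For each mean strain $p$, the correctors satisfy

$$
\|\nabla(\phi_n-\phi)\|_{L^2}\le C\,\|(b_n-b)(p+\nabla\phi)\|_{L^2}\to0 .
$$

So the effective matrices converge to $A_\chi(z)$. Each of them equals $f(z)\,\mathrm{Id}$. The identity extends to $\mathbb C_*$ by analytic continuation. ∎

**Corollary 4.5.** *For every $\alpha\in(0,1)$ there is a measurable periodic arrangement of an elastic phase, $q_1=E$, and a viscous phase, $q_2=\nu s$, whose homogenized antiplane law is exactly*

$$
\bar\sigma=E^{1-\alpha}\nu^\alpha\,\partial_t^\alpha\bar\epsilon .
$$

*Proof.* The law $z^\alpha$ satisfies Keller's identity. Its spectral measure has density $\pi^{-1}\sin(\pi\alpha)\,t^{\alpha-1}(1-t)^{-\alpha}$. ∎

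Theorem 4.4 also applies to the fractional Zener laws $M_m(z^\alpha)$. If both phases have positive moduli, as in [1], the microstructure of Corollary 4.5 has the symbol $(E_1+\nu_1s)^{1-\alpha}(E_2+\nu_2s)^\alpha$.

## 5. A Lower Bound for Recurrent Neural Operators

Once the material is fixed, the architecture of [1] takes the form

$$
\bar\sigma_{\rm RNO}=F(\bar\epsilon,\dot{\bar\epsilon},\xi),\qquad\dot\xi=G(\bar\epsilon,\xi),\qquad\xi(0)=0\in\mathbb R^L .\tag{5.1}
$$

We allow any continuous $F$ and any globally Lipschitz $G$. We measure accuracy by the relative $L^2$ error, which [1] uses for training and testing. The bound rests on the size of the stress that remains after a strain pulse has ended.

**Lemma 5.1.** *Let $0<\alpha<1$ and $0<c<\sin\pi\alpha$. There is $\varphi\in C_c^\infty(-\infty,0)$ such that $\partial_t^\alpha\varphi\in L^2(\mathbb R)$ and*

$$
\|\partial_t^\alpha\varphi\|_{L^2(0,\infty)}>c\,\|\partial_t^\alpha\varphi\|_{L^2(\mathbb R)} .\tag{5.2}
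$$

The proof is in Appendix B.

**Theorem 5.2.** *Let $q_1=1$, $q_2=s$ and $0<\alpha<1$. Let $\chi$ be given either by Theorem 3.5, with $f=z^\alpha$ and $0<\delta<\sin\pi\alpha$, or by Corollary 4.5, in which case put $\delta=0$. Then every model (5.1), with any finite $L$, satisfies*

$$
\sup_{T,\ \bar\epsilon}\ \frac{\|\bar\sigma_{\rm RNO}-\bar\sigma_\chi\|_{L^2(0,T)}}{\|\bar\sigma_\chi\|_{L^2(0,T)}}\ \ge\ \frac{\sin\pi\alpha-\delta}{1+\delta}.
$$

*The supremum runs over $T>0$ and smooth strains with $|\bar\epsilon|,|\dot{\bar\epsilon}|\le1$ for which the denominator is nonzero.*

*Proof.* Fix $c\in(\delta,\sin\pi\alpha)$ and take $\varphi$ from Lemma 5.1. Normalized dilates of an $L^2$ function become orthogonal as the ratio of their scales tends to infinity. This holds in both $L^2(\mathbb R)$ and $L^2(0,\infty)$. So $L+1$ widely separated dilates of $\varphi$ span a space of dimension $L+1$ in which every nonzero element satisfies (5.2).

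Translate this space by a time $T_0$ so large that all supports lie in $(0,T_0)$. Regard its elements as strains in the direction $e_1$. On a small sphere in this space we have $|\bar\epsilon|,|\dot{\bar\epsilon}|\le1$.

The map $\bar\epsilon\mapsto\xi(T_0)\in\mathbb R^L$ is continuous on the sphere. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm\bar\epsilon$. Both strains vanish after $T_0$, so from then on the model predicts the same stress for both. The fractional stresses $\pm\partial_t^\alpha\bar\epsilon$ are opposite. For large $T$, one of the two strains therefore satisfies

$$
\|\bar\sigma_{\rm RNO}-\partial_t^\alpha\bar\epsilon\|_{L^2(0,T)}\ge\|\partial_t^\alpha\bar\epsilon\|_{L^2(T_0,T)}>c\,\|\partial_t^\alpha\bar\epsilon\|_{L^2(0,T)} .
$$

The true stress differs from $\partial_t^\alpha\bar\epsilon$ by at most $\delta\|\partial_t^\alpha\bar\epsilon\|_{L^2(0,T)}$. So the relative error is at least $(c-\delta)/(1+\delta)$. Let $c\to\sin\pi\alpha$. ∎

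*Remark 5.3.* In one dimension the same two phases have the symbol $H_\theta(s)$, which (5.1) represents exactly with $L=1$. The approximation theorem of [1] is one-dimensional, assumes moduli bounded below, and controls the absolute error on a fixed interval. Theorem 5.2 does not contradict it. It rules out a planar version with relative error, arbitrary horizons and vanishing moduli, even for one two-phase material of bounded variation. ♦

## 6. Conclusion

In antiplane shear, restricting a composite to two phases and an interface of finite length excludes no orthotropic memory law, up to arbitrarily small relative error. Fractional behavior of any order in $(0,1)$ needs only finitely many accumulation points of the interface. Measurable microstructures attain fractional laws exactly, along with every other isotropic law that satisfies Keller's identity and has a positive, locally Hölder spectral density.

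We have not shown that exactness and finite interface length can be had together when $\alpha\ne1/2$. Exact realization of general singular spectral measures also remains open, as do the corresponding questions for in-plane deformation.

## Appendix A. Proof of Proposition 3.3

**Geometry.** Translate the tile to $(0,1)\times(-1,1)$, and introduce coordinates $(\rho,\vartheta)$ by

$$
x=\tfrac14e^{-\rho}\sin\vartheta,\qquad y=\tfrac14e^{-\rho}\cos\vartheta .
$$

The half-disc of radius $1/4$ about the origin becomes the half-strip $(0,\infty)\times(0,\pi)$, and admissible functions vanish on its two long sides. The change of variables is conformal, so it preserves Dirichlet integrals.

Let $B_0$ be the part of the tile in $\{x>\frac12\}\cup\{\rho<0,\ \frac12<\vartheta<1\}$. It is a fixed Lipschitz domain. In the half-strip define, for $j\ge1$, the wires and blocks

$$
W_j=(2j-2,\,2j-1)\times(1-1/r_j,\,1),\qquad B_j=(2j-1,\,2j)\times(1/c_j,\,1).
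$$

Phase 1 is the union of $B_0$ and all the $W_j$ and $B_j$. The rest is phase 2. The wire $W_j$ joins $B_{j-1}$ to $B_j$.

In the original coordinates, stage $j$ has boundary length $O(e^{-2j})$. So the interface has finite length, and its arcs accumulate only at the origin.

**Lower bound.** Let $u$ be admissible for $C^-$. Put $U_0=1$, and let $U_j$ be the mean of $u$ on the side $\{\vartheta=1/c_j\}$ of $B_j$. The gap $(2j-1,2j)\times(0,1/c_j)$ lies in phase 2. By the Cauchy–Schwarz inequality, it carries energy at least $zc_jU_j^2$.

The blocks $B_j$ with $j\ge1$ are rectangles with sides between $2/3$ and $1$. The trace and Poincaré inequalities give

$$
\|u-U_j\|_{L^4(\partial B_j)}\le C\|\nabla u\|_{L^2(B_j)}
$$

with an absolute constant. The same holds for $j=0$, since $u=1$ on one side of $B_0$.

By Hölder's inequality, the mean of $u$ on an end of $W_j$ differs from the value $U_i$ of the adjacent block by at most $Cr_j^{1/4}\|\nabla u\|_{L^2(B_i)}$. The means on the two ends of $W_j$ differ by at most $r_j^{1/2}\|\nabla u\|_{L^2(W_j)}$. Hence

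$$
\frac{|U_{j-1}-U_j|}{\sqrt{r_j}}\le\|\nabla u\|_{L^2(W_j)}+CK^{-1/4}\big(\|\nabla u\|_{L^2(B_{j-1})}+\|\nabla u\|_{L^2(B_j)}\big).
$$

Take $\ell^2$ norms, square, and add the gap energies. This gives

$$
Y\le(1+CK^{-1/4})\,C^- .\tag{A.1}
$$

**Upper bound for $z\le1$.** Take a sequence $(U_j)$ of finite energy in (3.2). We may assume $0\le U_j\le1$. Let $U(\rho)$ equal $1$ at $\rho=0$, equal $U_j$ on $[2j-1,2j]$, and be linear in between. Let $d_j(\rho)$ be the distance to $[2j-1,2j]$, and put

$$
\gamma=\min\Big(\tfrac12,\ \inf_{j\ge1}\big(c_j^{-1}+d_j\big)\Big),\qquad\psi=\min\big(1,\ \vartheta/\gamma,\ \pi-\vartheta\big),\qquad u=U\psi .
$$

On phase 1 we have $\psi=1$. So phase 1 contributes exactly $\sum(U_{j-1}-U_j)^2/r_j$ to the energy in the half-strip. Over the interval $[2j-1,2j]$, the Dirichlet integral of $u$ is $(c_j+1)U_j^2$.

Over the interval $[2j-2,2j-1]$, we use $\int_0^\pi|\nabla\psi|^2d\vartheta\le2/\gamma+1$ together with

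$$
\frac1\gamma\le2+\sum_i\frac1{c_i^{-1}+d_i},\qquad U^2\le2U_i^2+2d_i^2(U_{j-1}-U_j)^2 .
$$

Here $i\ge1$ ranges over $\{j-1,j\}$. The Dirichlet integral over this interval is thus at most $C(U_{j-1}^2\log c_{j-1}+U_j^2\log c_j)$, with the convention $c_0=3$. The total energy in the half-disc is at most

$$
\sum_j\frac{(U_{j-1}-U_j)^2}{r_j}+z\sum_j(c_j+C\log c_j)U_j^2+Cz .
$$

On the semicircle, $u=\min(1,2\vartheta,\pi-\vartheta)$, whatever the ladder. Extend $u$ outside the half-disc by a fixed Lipschitz function that equals $1$ on $B_0$, equals $0$ on $\{x=0\}$, and equals $v_0$ on the horizontal sides. Then add $(v_z-v_0)(x)\,(2|y|-1)_+$, whose Lipschitz constant is $O(z)$.

The result is admissible for $C^+$, and its energy outside the half-disc is $O(z)$. Taking the infimum over $(U_j)$ gives

$$
C^+\le\Big(1+C\,\frac{\log K}{K}\Big)Y+Cz .
$$

Together with (A.1), this proves the proposition for $z\le1$.

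**The range $z\ge1$.** Phase 2 lies in $\{x<\frac12\}$, so the test function $v_z(x)$ gives $C^+\le2H_{1/2}\le4$. Also $Y\le1/r_1\le1$. Hence $|C^\pm-Y|\le4=4\omega$. ∎

## Appendix B. Proof of Lemma 5.1

Let $\psi\in C_c^\infty(\mathbb R)$ with $\|\psi\|_{L^2}=1$. Put $\varphi(-u)=u^{\alpha-1/2}\psi(\log u)$ for $u>0$, and $\varphi=0$ on $[0,\infty)$. Marchaud's formula reads

$$
\partial_t^\alpha\varphi(t)=\frac1{\Gamma(-\alpha)}\int_0^\infty\frac{\varphi(t-r)-\varphi(t)}{r^{1+\alpha}}\,dr .
$$

The functions $g_\pm(x)=e^{x/2}\,\partial_t^\alpha\varphi(\pm e^x)$ have the same $L^2$ norms as $\partial_t^\alpha\varphi$ on the two half-lines. They are given by

$$
g_+(x)=\frac1{\Gamma(-\alpha)}\int_0^\infty\frac{v^{\alpha-1/2}\,\psi(x+\log v)}{(1+v)^{1+\alpha}}\,dv,
$$

$$
g_-(x)=\frac1{\Gamma(-\alpha)}\int_0^\infty\frac{(1+v)^{\alpha-1/2}\,\psi(x+\log(1+v))-\psi(x)}{v^{1+\alpha}}\,dv .
$$

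We have $\|\psi(\cdot+h)-\psi\|_{L^2}\le|h|\,\|\psi'\|_{L^2}$. By Minkowski's inequality, replacing each translate of $\psi$ by $\psi(x)$ changes $g_\pm$ by at most $C_\alpha\|\psi'\|_{L^2}$ in norm. The remaining integrals are beta integrals, the second after one integration by parts. They give $g_\pm=k_\pm\psi+O(\|\psi'\|_{L^2})$ in $L^2$, where

$$
k_+=-\frac{\Gamma(\alpha+\frac12)}{\sqrt\pi}\,\sin\pi\alpha,\qquad k_-=\frac{\Gamma(\alpha+\frac12)}{\sqrt\pi}\,\cos\pi\alpha .
$$

Spreading $\psi$ out makes $\|\psi'\|_{L^2}$ arbitrarily small. The ratio of the two norms in (5.2) then tends to $|k_+|/(k_+^2+k_-^2)^{1/2}=\sin\pi\alpha$. ∎

## References

[1] K. Bhattacharya, L. Cao, G. Stepaniants, A. Stuart, and M. Trautner, *Learning memory and material dependent constitutive laws*, arXiv:2502.05463 (2025).

[2] K. Bhattacharya, B. Liu, A. Stuart, and M. Trautner, *Learning Markovian homogenized models in viscoelasticity*, Multiscale Model. Simul., 21 (2023).

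[3] G. Allaire, *Shape Optimization by the Homogenization Method*, Springer, 2002.

[4] D. J. Bergman, *The dielectric constant of a composite material: a problem in classical physics*, Phys. Rep., 43 (1978).

[5] L. Borcea and G. Papanicolaou, *Network approximation for transport properties of high contrast materials*, SIAM J. Appl. Math., 58 (1998).

[6] O. P. Bruno, *The effective conductivity of strongly heterogeneous composites*, Proc. Roy. Soc. London A, 433 (1991).

[7] D. Darrow and G. Stepaniants, *A spectral theory of scalar Volterra equations*, arXiv:2503.06957 (2025).

[8] R. DeVore, R. Howard, and C. Micchelli, *Optimal nonlinear approximation*, Manuscripta Math., 63 (1989).

[9] A. M. Dykhne, *Conductivity of a two-dimensional two-phase system*, Soviet Phys. JETP, 32 (1971).

[10] G. A. Francfort and P. M. Suquet, *Homogenization and mechanical dissipation in thermoviscoelasticity*, Arch. Rational Mech. Anal., 96 (1986).

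[11] A. Giusti, I. Colombaro, A. Mentrelli, and F. Mainardi, *A representation theorem for fractional viscoelastic networks*, arXiv:2611.00750 (2026).

[12] K. Golden and G. Papanicolaou, *Bounds for effective parameters of heterogeneous media by analytic continuation*, Comm. Math. Phys., 90 (1983).

[13] I. S. Kac and M. G. Krein, *On the spectral functions of the string*, Amer. Math. Soc. Transl. (2), 103 (1974).

[14] J. B. Keller, *A theorem on the conductivity of a composite medium*, J. Math. Phys., 5 (1964).

[15] G. W. Milton, *A proof that laminates generate all possible effective conductivity functions of two-dimensional, two-phase media*, in Advances in Multiphase Flow and Related Problems, SIAM, 1986.

[16] G. W. Milton, *The Theory of Composites*, Cambridge University Press, 2002.

[17] S. Müller and V. Šverák, *Convex integration for Lipschitz mappings and counterexamples to regularity*, Ann. of Math., 157 (2003).

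[18] N. I. Muskhelishvili, *Singular Integral Equations*, Noordhoff, 1953.

[19] M. Ostoja-Starzewski and J. Zhang, *Does a fractal microstructure require a fractional viscoelastic model?*, Fractal Fract., 2 (2018).

[20] H. Schiessel and A. Blumen, *Hierarchical analogues to fractional relaxation equations*, J. Phys. A, 26 (1993).

[21] R. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed., De Gruyter, 2012.

[22] Y. Song, *The cost of long memory: state, context, and stability complexity in sequence models*, arXiv:2610.08816 (2026).

[23] T. J. Stieltjes, *Recherches sur les fractions continues*, Ann. Fac. Sci. Toulouse, 8 (1894).

[24] *Periodic homogenization of viscoelasticity with Riesz fractional strain*, arXiv:2612.24343 (2026).
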